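\documentclass[11pt]{article}
\usepackage[margin=1.05in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[colorlinks,citecolor=blue]{hyperref}
\numberwithin{equation}{section}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Proposition}[Theorem]{Proposition}
\newtheorem{Assumption}{Assumption}
\renewcommand{\theAssumption}{A.\arabic{Assumption}}
\newtheorem*{AssumptionStar}{Assumption A.3*}
\newtheorem{Lemma}{Lemma}
\newcommand{\lo}{\underline{\phi}_n}
\newcommand{\hi}{\bar{\phi}_n}

\title{A Short Proof of Posterior Model Consistency\\
in High-Dimensional Nonparametric Additive Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof of Shang and Li's theorem that the
posterior probability of the true model tends to one in an
ultrahigh-dimensional additive model, uniformly in the truncation level and
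the variance-control parameters. Each wrong model is assigned one cost, and
one calculation bounds its posterior odds, whether it overfits or underfits.
The original statement needs a correction: it allows any nonincreasing
sequence of prior variances, and we show by example that it is false in this
generality. We prove it under exactly the original assumptions when the
variances decay polynomially, as in all of Shang and Li's examples, or
exponentially. For every other sequence we prove it under one bias condition
that the original proof uses without stating. The argument also removes
several assumptions and gives an exponential rate.
\end{abstract}

\section{Introduction}

Consider $n$ independent and identically distributed observations
$D_n=\{Y_i,X_{1i},\ldots,X_{pi}\}_{i=1}^n$ from the additive model
\begin{equation}\label{model}
Y_i=\sum_{j\in\gamma^0}f_j^0(X_{ji})+\epsilon_i,\qquad i=1,\ldots,n,
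\end{equation}
where $p/n\to\infty$ and the errors are $N(0,\sigma_0^2)$, independent of the
covariates. The set $\gamma^0\subset\{1,\ldots,p\}$ of nonzero components is
unknown. A Bayesian procedure has \emph{posterior model consistency} if the
posterior probability of $\gamma^0$ tends to one.

In linear models this property is well studied. Shang and Clayton \cite{SC11}
proved it for a growing number of covariates, and Shang and Li \cite{SL13} and
Narisetty and He \cite{NH14} for $p\gg n$. Yang, Wainwright and Jordan
\cite{YWJ16} worked with Zellner's prior and remarked that independent normal
priors would lengthen their proofs considerably. Rossell \cite{R22} gave a
general method that bounds the expected posterior probability of each model.
His results concern given hyperparameters and models of dimension $o(n)$.

For additive models, Lian \cite{L11} proved consistency of a BIC-type
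criterion over models of bounded size. Shang and Li
\cite[Theorem~3.2]{SL} obtained posterior model consistency for a block
spike-and-slab prior, allowing growing model sizes and with uniformity in the
hyperparameters. That result is our subject, and we know of no other proof of
it. Our numbering and comments refer to the arXiv text of \cite{SL}; we have
not compared it with the journal version. The proof there splits the log
posterior odds into five terms, expands the residual sums of squares, and sums
separately over overfitted and underfitted models. It relies on three maximal
inequalities whose proofs are omitted, and on an auxiliary sequence $h_m$ that
makes the estimates uniform in the truncation level $m$.

In this paper the proof is simplified in three ways.
\begin{enumerate}[(1)]
\item The true functions are truncated once, at the smallest admissible level.
The remainder then does not depend on $m$, and the sequence $h_m$ disappears.
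\item The residual sums of squares are compared through an exact identity
between projections. Each quadratic form is then needed only up to a constant
factor, so one Chernoff bound replaces the maximal inequalities, cross terms
and expansions.
\item Each wrong model receives a cost $\Delta$, and every error term is
$o(\Delta)$. A single bound and a single binomial sum cover all wrong models.
\end{enumerate}
The individual tools are known. Passing to the union of a wrong model and the
true one is standard \cite{CC08,L11,YWJ16}, as are the ridge and determinant
comparisons \cite{SC11,NH14,SL}. Lemma~\ref{lem:dim} adapts a leverage
argument of Mourtada \cite[Section~2.2]{M22}.

Section~\ref{sec:model} recalls the prior. Section~\ref{sec:main} states the
consistency theorem and the counterexample, and Section~\ref{sec:conc}
concludes. The appendix contains all proofs, none of which uses a result of
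\cite{SL}.

\section{The Bayesian Size-Control Model}\label{sec:model}

The setting is that of \cite{SL}, with models written as subsets $\gamma$ of
$\{1,\ldots,p\}$. Each $X_j$ takes values in $[0,1]$, and
$\{\varphi_{jl}\}_{l\ge1}$ is an orthonormal basis of the centered,
square-integrable functions of $X_j$ under the norm
$\|f\|_j^2=Ef(X_j)^2$. For a truncation level $m$, let $Z_j$ be the
$n\times m$ matrix with entries $\varphi_{jl}(X_{ji})$. Put
$Z_\gamma=(Z_j,j\in\gamma)$, and let $P_\gamma$ be the orthogonal projection
onto its column space, with $P_\emptyset=0$.

Fix $\nu>0$ and a positive nonincreasing sequence $\{\tau_l^2\}$. Given
variance-control parameters $c_1,\ldots,c_p$, let $\Sigma_\gamma$ be diagonal
with entries $c_j\tau_l^2$ for $j\in\gamma$ and $l\le m$. The working model for
$Y=(Y_1,\ldots,Y_n)^T$ is
\[
Y\mid\gamma,\beta_\gamma,\sigma^2\sim N(Z_\gamma\beta_\gamma,\sigma^2I),\qquad
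\beta_\gamma\mid\gamma,\sigma^2\sim N(0,\sigma^2\Sigma_\gamma),\qquad
1/\sigma^2\sim\chi^2_\nu .
\]
The model prior $p(\gamma)$ is positive if $|\gamma|\le t_n$ and zero
otherwise, for an integer $t_n<n$. Given $(\gamma,\sigma^2)$, the vector $Y$
is $N(0,\sigma^2V_\gamma)$ with $V_\gamma=I+Z_\gamma\Sigma_\gamma Z_\gamma^T$.
Integrating over $\sigma^2$ gives
\begin{equation}\label{post}
p(\gamma\mid D_n)\propto p(\gamma)\,(\det V_\gamma)^{-1/2}R_\gamma^{-(n+\nu)/2},
\qquad R_\gamma=1+Y^TV_\gamma^{-1}Y .
\end{equation}
Completing the square gives the usual ridge identity: for $y\in\mathbb R^n$,
\begin{equation}\label{ridge}
y^TV_\gamma^{-1}y=\min_u\big\{\|y-Z_\gamma u\|^2+u^T\Sigma_\gamma^{-1}u\big\}
\ \ge\ \|(I-P_\gamma)y\|^2 .
\end{equation}

\section{Main Results}\label{sec:main}

Let the data follow \eqref{model} with $\sigma_0^2>0$ fixed,
$s_n=|\gamma^0|\ge1$ and $f_j^0=\sum_l\beta_{jl}^0\varphi_{jl}$. As in
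\cite{SL}, assume that for constants $a>1$ and $C_\beta$,
\begin{equation}\label{smooth}
\sum_{l>m}|\beta_{jl}^0|^2\le C_\beta m^{-a}
\qquad\text{for all }m\ge1,\ j\in\gamma^0 .
\end{equation}
The level $m$ ranges over $[m_1,m_2]$, where the integers $m_1\le m_2$ tend to
infinity with $n$. The $c_j$ range over $[\lo,\hi]\subset(0,\infty)$. Write
\begin{gather*}
l_n=\sum_{j\in\gamma^0}\|f_j^0\|_j^2,\qquad
\theta_n=\min_{j\in\gamma^0}\|f_j^0\|_j,\qquad
\kappa_n=\min\{1,\theta_n^2\},\\
v_n=\lo\tau_{m_2}^2,\qquad b_n=ns_n^2m_1^{-a},\qquad
\Lambda_m=\sum_{l\le m}\log(n\lo\tau_l^2).
\end{gather*}
Here $b_n$ measures the truncation bias, $\Lambda_m$ the price of including a
false component, and $n\kappa_n$ the price of omitting a true one. We
abbreviate ``with probability approaching one'' to w.p.a.1, and write
$\succeq$ for the positive semidefinite order.

\subsection{Consistency in a Well Specified Model Space}

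The following are the three assumptions of \cite{SL}.

\begin{Assumption}\label{A1}
For some constant $c_0\ge1$, w.p.a.1 the following hold for all
$m\in[m_1,m_2]$ and $|\gamma|\le t_n$.
\begin{enumerate}[(i)]
\item If $\gamma\not\supseteq\gamma^0$, then
$Z_{\gamma^0\setminus\gamma}^T(I-P_\gamma)Z_{\gamma^0\setminus\gamma}
\succeq(n/c_0)I$ and
$Z_{\gamma^0\setminus\gamma}^TZ_{\gamma^0\setminus\gamma}\preceq c_0nI$.
\item If $\gamma\supsetneq\gamma^0$, then
$Z_{\gamma\setminus\gamma^0}^T(I-P_{\gamma^0})Z_{\gamma\setminus\gamma^0}
\succeq(n/c_0)I$.
\end{enumerate}
\end{Assumption}

\begin{Assumption}\label{A2}
The ratios $p(\gamma)/p(\gamma^0)$ are bounded uniformly in $\gamma$ and $n$.
\end{Assumption}

\begin{Assumption}\label{A3}
For some positive sequence $h_m\to\infty$ with $m^{-a}h_m\downarrow0$,
$mh_m\uparrow\infty$ and $\sum_{m=m_1}^{m_2}1/h_m=o(1)$:
\begin{enumerate}[(1)]
\item $m_2h_{m_2}s_n=o(n\kappa_n)$ and
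$b_nh_{m_1}=o(\min\{n,\,m_1\log\lo,\,n\theta_n^2,\,n\theta_n^4\})$;
\item $t_n\ge s_n$ and $t_n\log p=o(n\log(1+\kappa_n))$;
\item $l_n=O(v_n)$ and $\log p=o(m_1\log(nv_n))$;
\item $m_2s_n\log(1+n\hi)=o(n\log(1+\kappa_n))$.
\end{enumerate}
\end{Assumption}

In place of Assumption~\ref{A3}, our proof needs only a shorter list.

\begin{AssumptionStar}\leavevmode
\begin{enumerate}[(a)]
\item $t_n\ge s_n$ and $l_n=O(v_n)$;
\item $b_n+t_n\log p+m_2s_n\log(1+n\hi)=o(n\kappa_n)$;
\item $b_n+\log p=o(\Lambda_{m_1})$.
\end{enumerate}
\end{AssumptionStar}

\begin{Proposition}\label{prop}
Assumption~\ref{A3} implies every part of Assumption A.3* except possibly
\begin{equation}\label{bias}
b_n=o(\Lambda_{m_1}).
\end{equation}
It also implies \eqref{bias} if, for some constants $K,w>0$, either
$\tau_l^2\ge Kl^{-w}$ for all $l$ or $\tau_l^2=\exp(-Kl^w)$ for all $l$.
\end{Proposition}

\begin{Theorem}\label{thm}
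Under Assumptions \ref{A1}, \ref{A2} and A.3*, there is a constant $\delta>0$
such that, w.p.a.1,
\[
\min_{m\in[m_1,m_2]}\ \inf_{\lo\le c_1,\ldots,c_p\le\hi}p(\gamma^0\mid D_n)
\ \ge\ 1-\exp\big(-\delta\min\{\Lambda_{m_1},n\kappa_n\}\big).
\]
In particular, the left side tends to one in probability.
\end{Theorem}

Together these statements prove Theorem~3.2 of \cite{SL}, with its assumptions
and its uniformity unchanged, for the variances $\tau_l^2=l^{-(2\omega+1)}$
proposed there and for all other sequences in Proposition~\ref{prop}.

For an arbitrary sequence $\{\tau_l^2\}$ they prove it under the additional
condition \eqref{bias}, which the original argument also needs. Its sum over
overfitted models is shown to vanish by using
$\exp(Cb_nh_{m_1})(1+nv_n/c_0)^{-m_1/2}\to0$ for a constant $C>0$. This limit
forces \eqref{bias}, because $h_{m_1}\to\infty$, $nv_n\to\infty$ and
$\Lambda_{m_1}\ge m_1\log(nv_n)$. So no case reached by that argument is lost.
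A condition analogous to \eqref{bias} appears in
\cite[condition (c5)]{L11}.

Our proof also avoids a second difficulty. Lemma~1(ii) of \cite{SL} bounds
$\epsilon^T(P_\gamma-P_{\gamma^0})\epsilon$ by a multiple of $k\log p$ when
$\gamma$ adds $k$ components to $\gamma^0$. This variable is
$\sigma_0^2\chi^2_{mk}$, so the bound fails when $m/\log p\to\infty$, as
Assumption~\ref{A3} permits. Theorem~\ref{thm} covers that regime. It also
covers $m_2t_n$ of order $n$.

\subsection{Inconsistency without the Bias Condition}

Condition \eqref{bias} cannot be deleted. Without it, an irrelevant covariate
may gain more by fitting the truncation remainder than it pays for entering
the model.

\begin{Theorem}\label{thm:counter}
Let $\tau_l^2=\exp\{-(\log l)^2\}$. There are uniformly distributed
covariates, a fixed function $f_1^0$ and a choice of hyperparameters for which
$\gamma^0=\{1\}$, \eqref{smooth} and Assumptions \ref{A1}--\ref{A3} hold, and
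$p(\gamma^0\mid D_n)\to0$ in probability.
\end{Theorem}

Thus Theorem~3.2 of \cite{SL} is false if read as a statement about every
nonincreasing sequence $\{\tau_l^2\}$. The example plays no part in the proof
of Theorem~\ref{thm}.

\section{Conclusions}\label{sec:conc}

Posterior model consistency for the size-control prior reduces to one
comparison. Each false inclusion lowers the log posterior odds by a multiple
of $\Lambda_m$, and any omission lowers them by a multiple of $n\kappa_n$. The
noise, the truncation bias and the number of competing models contribute terms
of smaller order. For the usual choices of prior variances, the assumptions of
\cite{SL} guarantee this. For general choices, the bias condition \eqref{bias}
must be added.

\section{Appendix: Proofs}

We begin with two elementary lemmas. The second serves only to show that the
candidate models are not close to saturation, and can be skipped if
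$m_2t_n\le n/2$.

\begin{Lemma}\label{lem:chi}
Let $Y\sim N(f,\sigma_0^2I)$, let $Q$ be an orthogonal projection of rank $r$,
and put $M=\|Qf\|^2+\sigma_0^2r$. For $x>0$, with probability at least
$1-2e^{-x}$,
\[
M/2-2\sigma_0^2x\le\|QY\|^2\le2M+4\sigma_0^2x .
\]
\end{Lemma}

\begin{proof}
For $\lambda<1$, the noncentral $\chi^2$ moment generating function gives
\[
\log E\exp\Big(\frac{\lambda\|QY\|^2}{2\sigma_0^2}\Big)
=-\frac r2\log(1-\lambda)+\frac{\lambda}{1-\lambda}\frac{\|Qf\|^2}{2\sigma_0^2}
\le\frac{\lambda}{1-\lambda}\frac{M}{2\sigma_0^2}.
\]
Apply Markov's inequality with $\lambda=-1$ and with $\lambda=1/2$.
\end{proof}

\begin{Lemma}\label{lem:dim}
Let $A$ be an $n\times q_n$ matrix with iid rows, whose entries have second
moment one. If the event $\mathcal E=\{A^TA\succeq(n/c_0)I\}$ has probability
tending to one, then $\limsup q_n/n\le c_0/(1+c_0)$.
\end{Lemma}

\begin{proof}
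On $\mathcal E$ the rank of $A$ is $q_n$, so $q_n\le n$ for large $n$. Append
an independent row $z^T$ with the same law. Let $H$ project onto the
orthogonal complement of the columns of the enlarged matrix. On $\mathcal E$,
\[
H_{n+1,n+1}=\min_u\{\|Au\|^2+(1-z^Tu)^2\}
=\frac1{1+z^T(A^TA)^{-1}z}\ge\frac1{1+c_0\|z\|^2/n}.
\]
Since $z$ is independent of $\mathcal E$ and $E\|z\|^2\le n$, Jensen's
inequality and exchangeability of the rows give
\[
\frac{P(\mathcal E)}{1+c_0}\le EH_{n+1,n+1}
=\frac{E\operatorname{tr}H}{n+1}\le1-\frac{q_nP(\mathcal E)}{n+1}.\qedhere
\]
\end{proof}

\subsection*{Proof of Proposition \ref{prop}}

Since $h_{m_1}\to\infty$, part (1) gives $b_n=o(n\kappa_n)$ and
$b_n=o(m_1\log\lo)$. The first assertion now follows from (2)--(4), using
$\log(1+\kappa_n)\le\kappa_n$ and $\Lambda_{m_1}\ge m_1\log(nv_n)$.

For the second, it suffices to bound $m_1\log\lo$ by a multiple of
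$\Lambda_{m_1}$. By (1), (3) and $\kappa_n\le l_n$, we have $m_2=o(nv_n)$. If
$\tau_l^2\ge Kl^{-w}$, then for large $n$,
$\lo\le v_nm_2^w/K\le(nv_n)^{1+w}$, as required. If $\tau_l^2=\exp(-Kl^w)$,
then $nv_n\ge1$ gives
$\tau_l^2\ge(\tau_{m_2}^2)^{2^{-w}}\ge(n\lo)^{-2^{-w}}$ for $l\le m_1/2$. The
other terms of $\Lambda_{m_1}$ are nonnegative, so
$\Lambda_{m_1}\ge\lfloor m_1/2\rfloor(1-2^{-w})\log(n\lo)$. \qed

\subsection*{Proof of Theorem \ref{thm}}

We write $s,t,\kappa,v$ without the index $n$, and $Z_0,P_0,V_0,R_0$ for the
quantities attached to $\gamma^0$. The positive constants $\delta$ and $C$ may
change from one occurrence to the next, and $n$ is large. All constants and
$o(\cdot)$ bounds are nonrandom and uniform in $m$, $\gamma$ and the $c_j$. We
work on the event in Assumption~\ref{A1}. Taking $\gamma=\emptyset$ there
gives $(n/c_0)I\preceq Z_0^TZ_0\preceq c_0nI$.

By (a) and (b), $nv\ge\delta nl_n\ge\delta n\kappa\to\infty$. Each term of
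$\Lambda_m$ lies between $\log(nv)$ and $\log(n\hi\tau_1^2)$, so
\begin{equation}\label{orders}
\Lambda_m\ge\Lambda_{m_1},\qquad m=o(\Lambda_m),\qquad
s\Lambda_m\le ms\log(1+c_0n\hi\tau_1^2)=o(n\kappa).
\end{equation}
In particular $m_2s=o(n\kappa)$. If $t>s$, Assumption~\ref{A1}(ii) lets us
apply Lemma~\ref{lem:dim} to $t-s$ fixed blocks outside $\gamma^0$, with
$m=m_2$. In either case, $n-m_2t\ge\delta n$.

For $\gamma\ne\gamma^0$ with $|\gamma|\le t$, define
\[
k=|\gamma\setminus\gamma^0|,\qquad
\iota=\mathbf 1\{\gamma\not\supseteq\gamma^0\},\qquad
d=|\gamma\,\triangle\,\gamma^0|,\qquad
\Delta=k\Lambda_m+\iota n\kappa .
\]
Then $\Delta\ge\Delta_*:=\min\{\Lambda_{m_1},n\kappa\}\to\infty$. Since
$d\le2t$, and $d=k$ when $\iota=0$, conditions (b) and (c) give the first two
relations below. The third is the binomial theorem.
\begin{equation}\label{count}
d\log p=o(n\kappa),\qquad d\log p=o(\Delta),\qquad
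\sum_{\gamma\ne\gamma^0}p^{-3d}\le(1+p^{-3})^p-1\le2p^{-2}.
\end{equation}
We will show that the posterior odds of $\gamma$ to $\gamma^0$ are at most
$e^{-\delta\Delta}$.

\medskip\noindent
\textbf{Step 1: one remainder for all $m$.}
For $j\in\gamma^0$ let
$\beta_j=(\beta_{j1}^0,\ldots,\beta_{jm_1}^0,0,\ldots,0)^T\in\mathbb R^m$.
Write the mean of $Y$ given the covariates as $f=Z_0\beta+\eta$. The vector
$\eta$ does not depend on $m$. By \eqref{smooth}, (b) and the triangle
inequality in $L^2$,
\[
\|\beta\|^2\le l_n,\qquad
\|\beta_j\|^2\ge\theta_n^2-C_\beta m_1^{-a}\ge\kappa/2,\qquad
E\|\eta\|^2\le C_\beta b_n .
\]
As $b_n=o(\Delta_*)$, Markov's inequality gives
$\|\eta\|^2\le(b_n\Delta_*)^{1/2}=o(\Delta_*)$ w.p.a.1.

\medskip\noindent
\textbf{Step 2: one union bound.}
Let $\bar\gamma=\gamma\cup\gamma^0$. Conditionally on the covariates, apply
Lemma~\ref{lem:chi} with $x=3d\log p$ to the five projections below, for every
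$m$ and $\gamma$. They do not involve the $c_j$. By \eqref{count}, the total
failure probability is at most $20m_2p^{-2}\to0$, and $x$ is both $o(n\kappa)$
and $o(\Delta)$. Hence, w.p.a.1, all bounds in the last column hold
simultaneously.
\[
\renewcommand{\arraystretch}{1.3}
\begin{array}{l|l|l}
Q & M=\|Qf\|^2+\sigma_0^2\operatorname{rank}Q & \|QY\|^2\\ \hline
P_0 & \le2c_0nl_n+2\|\eta\|^2+\sigma_0^2ms & \le Cnl_n\\
I-P_0 & \le\|\eta\|^2+\sigma_0^2n & \le Cn\\
I-P_\gamma & \ge\sigma_0^2(n-m_2t) & \ge\delta n\\
P_{\bar\gamma}-P_0 & \le\|\eta\|^2+\sigma_0^2mk & =o(\Delta)\\
P_{\bar\gamma}-P_\gamma &
\ge\big(\sqrt{n\kappa/(2c_0)}-\|\eta\|\big)^2\ \text{ if }\iota=1
& \ge\delta\iota n\kappa
\end{array}
\]
The second and fourth rows use $QZ_0=0$. The fifth uses
Assumption~\ref{A1}(i) and
$(P_{\bar\gamma}-P_\gamma)Z_0\beta
=(I-P_\gamma)Z_{\gamma^0\setminus\gamma}\beta_{\gamma^0\setminus\gamma}$, and
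is trivial if $\iota=0$. The rest of the proof is deterministic.

\medskip\noindent
\textbf{Step 3: residuals.}
In \eqref{ridge} for the model $\gamma^0$, take $u$ with $Z_0u=P_0Y$. By the
first row, its penalty is at most
$\|u\|^2/v\le c_0\|P_0Y\|^2/(nv)\le C$. Therefore
\[
R_0\le\|(I-P_0)Y\|^2+C\le Cn,\qquad
R_\gamma\ge\|(I-P_\gamma)Y\|^2\ge\delta n .
\]
Since $\|QY\|^2=Y^TQY$ for an orthogonal projection $Q$,
\[
\|(I-P_0)Y\|^2+\|(P_{\bar\gamma}-P_\gamma)Y\|^2
=\|(I-P_\gamma)Y\|^2+\|(P_{\bar\gamma}-P_0)Y\|^2 .
\]
The last two rows now give $R_0+\delta\iota n\kappa\le R_\gamma+o(\Delta)$,
and hence $R_0(1+\delta\iota\kappa)\le R_\gamma(1+o(\Delta)/n)$. Taking
logarithms and using $\kappa\le1$,
\begin{equation}\label{res}
(n+\nu)\log(R_\gamma/R_0)\ge\delta\iota n\kappa-o(\Delta).
\end{equation}

\medskip\noindent
\textbf{Step 4: determinants.}
Let $\gamma_*=\gamma\cap\gamma^0$, and choose
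$\alpha\subseteq\gamma\setminus\gamma^0$ of size $\max\{k-\iota s,0\}$. Then
$|\gamma^0\cup\alpha|\le t$ and
$V_\gamma\succeq V_{\gamma_*}+Z_\alpha\Sigma_\alpha Z_\alpha^T$. Also
$V_{\gamma_*}^{-1}\succeq I-P_{\gamma_*}\succeq I-P_0$ by \eqref{ridge}.
Sylvester's determinant identity and Assumption~\ref{A1}(ii) give
\[
\frac{\det V_\gamma}{\det V_{\gamma_*}}
\ge\det\big(I+\Sigma_\alpha^{1/2}Z_\alpha^TV_{\gamma_*}^{-1}
Z_\alpha\Sigma_\alpha^{1/2}\big)
\ge\det(n\Sigma_\alpha/c_0)\ge e^{|\alpha|(\Lambda_m-m\log c_0)},
\]
where an empty determinant equals one. Moreover,
$\det V_0/\det V_{\gamma_*}\le(1+c_0n\hi\tau_1^2)^{\iota ms}$. Indeed, the
ratio is one if $\iota=0$, and otherwise it is at most $\det V_0$. By
\eqref{orders},
\begin{equation}\label{det}
\log\frac{\det V_\gamma}{\det V_0}
\ge(k-\iota s)\Lambda_m-km\log c_0-\iota ms\log(1+c_0n\hi\tau_1^2)
=k\Lambda_m-o(\Delta).
\end{equation}

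\medskip
Insert \eqref{res} and \eqref{det} into \eqref{post}. By Assumption~\ref{A2}
and \eqref{count}, there is a constant $\delta>0$ with
\[
\frac{p(\gamma\mid D_n)}{p(\gamma^0\mid D_n)}
\le e^{-2\delta\Delta}\le e^{-\delta\Delta_*}p^{-3d}.
\]
Summing over $\gamma\ne\gamma^0$ by \eqref{count} gives
$1-p(\gamma^0\mid D_n)\le e^{-\delta\Delta_*}$, simultaneously for all $m$ and
all $c_j$. \qed

\subsection*{Proof of Theorem \ref{thm:counter}}

\textbf{Step 1: construction.}
Let $U,X_1,X_3,X_4,\ldots$ be independent and uniform on $[0,1]$. According to
an independent fair coin, set $X_2=2X_1\bmod1$ or $X_2=U$. Then $X_2$ is also
uniform. Use the basis
$\varphi_{j,2q-1}(x)=\psi_q(x):=\sqrt2\cos(2\pi qx)$ and
$\varphi_{j,2q}(x)=\sqrt2\sin(2\pi qx)$. Let $\sigma_0=1$, $\gamma^0=\{1\}$ and
\[
f_1^0=\sum_{q\in\{1,2,4,8,\ldots\}}q^{-1}\psi_q .
\]
Then \eqref{smooth} holds with $a=2$ and $C_\beta=6$, and
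$l_n=\theta_n^2=4/3$. Take $p=n^2$, $t_n=2$ and the uniform prior on models of
size at most two. Let $m_1=m_2=m$ be a power of two with
$m^3\asymp n(\log n)^{-3/2}$, and let $\lo=\hi=\tau_m^{-2}$. Thus
\[
v_n=1,\qquad \log\lo=(\log m)^2,\qquad b_n=nm^{-2}\asymp m(\log n)^{3/2}.
\]

\medskip\noindent
\textbf{Step 2: the assumptions.}
Assumption~\ref{A2} is clear. Assumption~\ref{A3} holds with
$h_m=(1+\log m)^{1/4}$, because
$b_nh_m\asymp m(\log n)^{7/4}=o(m\log\lo)$ and the other conditions are
immediate.

For centered $g_1,g_2$ we have
$|Eg_1(X_1)g_2(X_2)|\le\frac12\|g_1\|_1\|g_2\|_2$, in the norms of
Section~\ref{sec:model}. So the eigenvalues of $EZ_\gamma^TZ_\gamma/n$ lie in
$[1/2,3/2]$. By Hoeffding's inequality and a union bound, w.p.a.1 all entries
of all the matrices $Z_j^TZ_{j'}/n$ are within $C\sqrt{\log n/n}=o(1/m)$ of
their means. Hence the eigenvalues of $Z_\gamma^TZ_\gamma/n$ lie in $[1/3,2]$
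whenever $1\le|\gamma|\le3$. Schur complements inherit the lower bound, so
Assumption~\ref{A1} holds with $c_0=3$.

\medskip\noindent
\textbf{Step 3: the model $\gamma=\{1,2\}$ is preferred to $\gamma^0$.}
Since $m!\ge(m/e)^m$,
\[
\sum_{l\le m}\log(\lo\tau_l^2)\le2\log m\sum_{l\le m}\log(m/l)\le2m\log m .
\]
Therefore, w.p.a.1,
$\log\det V_\gamma\le2\sum_{l\le m}\log(3n\lo\tau_l^2)\le Cm\log n$.

Let $\eta$ be the truncation remainder, as in the preceding proof. It consists
of the frequencies $q\ge m$, so its entries are at most $3/m$ in absolute
value. Let $z$ be the column of $Z_2$ with entries $\psi_{m/2}(X_{2i})$.
Because $E\{\psi_{m/2}(X_2)\mid X_1\}=\psi_m(X_1)/2$, we have
$Ez^T\eta=n/(2m)$ and $EZ_0^Tz=0$. Second moment bounds give
$z^T\eta=n/(2m)+O_P(\sqrt n)$ and $\|Z_0^Tz\|^2=O_P(nm)$, whence
$\|P_0z\|^2=O_P(m)$. Thus
\[
z^T(I-P_0)Y=z^T\eta-(P_0z)^T\eta+z^T(I-P_0)\epsilon
=\frac n{2m}+O_P(\sqrt n).
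\]
The vector $(I-P_0)z$ lies in the range of $P_\gamma-P_0$ and has squared norm
at most $2n$. As $m=o(\sqrt n)$, the Cauchy--Schwarz inequality gives
$\|(P_\gamma-P_0)Y\|^2\ge n/(9m^2)$ w.p.a.1.

Use \eqref{ridge} to bound $R_0$ from below, and to bound $R_\gamma$ from
above at the least squares coefficients. Since $v_n=1$, w.p.a.1,
\[
R_0-R_\gamma\ge\|(P_\gamma-P_0)Y\|^2-3\|Y\|^2/n\ge\frac{n}{10m^2},
\qquad R_0\le1+\|Y\|^2\le Cn .
\]
Hence $\log(R_0/R_\gamma)\ge(R_0-R_\gamma)/R_0\ge\delta m^{-2}$. By
\eqref{post} and $\det V_0\ge1$, w.p.a.1,
\[
\log\frac{p(\gamma\mid D_n)}{p(\gamma^0\mid D_n)}
\ge\delta nm^{-2}-Cm\log n .
\]
The right side tends to infinity because $nm^{-2}\asymp m(\log n)^{3/2}$. \qed

\end{document}
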